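\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\PA}{\mathrm{PA}}
\newcommand{\IA}{\mathrm{IA}}
\newcommand{\IAp}{\mathcal{P}_{\IA}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NEXP}{\mathsf{NEXPTIME}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\title{Multi-Scale Temporal Reasoning over Two Unknown Uniform Calendars Is NEXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we establish a limit on the recent tractability and completeness results for multi-scale point and interval reasoning. We consider unknown scales that are uniform, meaning that all granules of a scale have the same length. The number of scales is part of the input. If the scales form one calendar, that is, one chain under refinement, the known results carry over unchanged. If they form two calendars, we show that satisfiability is $\NEXP$-complete, even when the only constraints are that two instants lie in the same granule, or that one lies in an earlier granule. The same holds if no refinement between scales is required. In these two settings, and without any complexity assumption, no subalgebra containing the basic relations is tractable and no polynomial-time test recognizes the satisfiable scenarios.
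\end{abstract}

\section{Introduction}

Qualitative temporal reasoning describes events by their relative positions instead of their dates. Its standard languages are the point algebra~\cite{VK86} and Allen's interval algebra~\cite{Allen83}. Much of their usefulness comes from algebraic closure, a polynomial-time propagation procedure. It decides satisfiability for the whole point algebra and for the preconvex (ORD-Horn) interval relations~\cite{NB95}. It also decides it for scenarios, the descriptions without any uncertainty, a property called completeness.

Multi-scale reasoning attaches a level of precision to each relation~\cite{Euzenat01}. Two events may, for instance, share a minute without sharing a second. The scales can be given in advance. They can also be unknowns of the problem, in which case they are called qualitative scales~\cite{CBN15}. Cohen-Solal~\cite{CS26a} recently introduced a third semantics, the analog scales. He proved that it is complete, that the point algebra and the preconvex relations are tractable in it, and that this tractability transfers to qualitative scales. These results assume that the scales are totally ordered by refinement.

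The granules of a qualitative scale may have unrelated lengths. A clock, a sampling device or a frequency divider has a regular beat, even when its rate and its phase are unknown. It is therefore natural to ask how far the results of~\cite{CS26a} extend to scales that are unknown but \emph{uniform}. We call a chain of uniform scales a \emph{calendar}. Seconds, minutes, hours and days form one calendar. Two devices, each deriving its units from its own oscillator, give two.

In this article, we show that the results extend to one calendar and fail for two. With one calendar, uniformity makes no difference (Proposition~\ref{prop:transfer}). With two calendars of unbounded length, satisfiability is $\NEXP$-complete, already for constraints using only $<$ and $=$ (Theorem~\ref{thm:main}). The same is true for unboundedly many scales with no refinement constraint. Since $\NP\neq\NEXP$, the loss of tractability is unconditional, and completeness cannot be restored by any stronger polynomial-time propagation (Corollary~\ref{cor:scenarios}).

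To our knowledge, the earlier lower bounds for multi-scale point and interval networks stop at $\NP$-hardness. The multi-scale point algebra is $\NP$-complete when the scales are not totally ordered, as recalled in~\cite{CS26b}. Networks of metric constraints over given granularities are $\NP$-hard~\cite{BWJ02}. For qualitative scales without uniformity, the problem is in $\NP$, since one can guess the order of the endpoints and the granule boundaries between them. Our bound thus needs both uniformity and the absence of a total order.

We start from the theorem of Barros, Cadilhac and P\'erez~\cite{BCP26} that existential Presburger arithmetic with divisibility is $\NEXP$-hard. Their formulas use exact equations, and divisibilities between linear forms. A qualitative network mentions no number, and two calendars provide only two chains of divisibilities between periods. Our main step is to show that two such chains, tied together by strict inequalities alone, can carry out exact arithmetic on doubly exponential integers (Theorem~\ref{thm:ladder}).

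Section~\ref{sec:background} gives the necessary background. Section~\ref{sec:uniform} defines uniform satisfiability and proves the upper bound, and Section~\ref{sec:transfer} treats one calendar. Sections~\ref{sec:programs} and~\ref{sec:ladders} contain the arithmetic part of the reduction. Sections~\ref{sec:two} and~\ref{sec:free} express it by qualitative networks, and Section~\ref{sec:main} derives the lower bounds.

\section{Background}\label{sec:background}

In this section, we fix the notation for qualitative reasoning (Section~\ref{sec:qr}) and for its multi-scale version (Section~\ref{sec:ms}). We then state the arithmetic results that we use (Section~\ref{sec:epad}).

\subsection{Qualitative Reasoning}\label{sec:qr}

The point algebra $\PA$ consists of the unions of the basic relations $<$, $=$ and $>$. The interval algebra $\IA$ consists of the unions of Allen's thirteen basic relations, each of which fixes the order of the four endpoints of two intervals. In particular, $[x^-,x^+]$ is \emph{finished by} $[y^-,y^+]$ when $x^-<y^-<x^+=y^+$. The union of all basic relations is the \emph{universal} relation. It is the composition of $<$ with $>$ in $\PA$, and of \emph{before} with \emph{after} in $\IA$. We write $\IAp$ for the class of preconvex relations.

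\subsection{Multi-Scale Qualitative Reasoning}\label{sec:ms}

A \emph{scale} divides the time line into intervals, its \emph{granules}. The \emph{representative} of an instant is the index of its granule. A relation holds at a scale when it holds between the representatives. For points, we write $x<_g y$ and $x=_g y$ for the relations at scale $g$. An interval is represented by the representatives of its endpoints. As in~\cite{CS26a}, an Allen relation can hold only if these are distinct. A scale $g$ is \emph{finer} than $h$, written $g\preceq h$, if every granule of $g$ lies inside a granule of $h$.

Let $G$ be a finite set of scale names. A \emph{network} over $\PA^G$ or $\IA^G$ gives a relation to each pair of variables at each scale~\cite{CNB26}. It is a \emph{scenario} if all these relations are basic. We call it \emph{elementary} if each of them is basic or universal. We describe an elementary network by listing its basic constraints.

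A \emph{subalgebra} is a set of tuples of relations that contains all tuples of basic relations and is closed under componentwise converse, intersection and composition. A tuple of basic and universal relations is the composition of two basic tuples. Hence every subalgebra contains the relations of all elementary networks.

For $m$ \emph{analog scales} $g_{m-1}\preceq\dots\preceq g_0$, time is identified with $\Q^m$ in lexicographic order, and instants are compared at $g_j$ through their coordinates $0,\dots,j$.

\begin{thm}[\cite{CS26a}]\label{thm:source}
For analog scales, algebraic closure decides the satisfiability of scenarios, of networks over $\PA^m$, and of networks over $\IAp^m$.
\end{thm}

\subsection{Arithmetic with Divisibility}\label{sec:epad}

For real numbers $a$ and $b$, we write $a\mid b$ when $b\in a\Z$. An \emph{EPAD formula} is a Boolean combination of atoms $S\le T$ and $S\mid T$, where $S$ and $T$ are affine terms with integer coefficients written in binary. Its variables range over $\Z$.

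\begin{thm}[\cite{LOW15}]\label{thm:low}
There is a polynomial $\rho$ such that every satisfiable EPAD formula of size $n$ has a solution bounded by $2^{2^{\rho(n)}}$ in absolute value. In particular, EPAD satisfiability is in $\NEXP$.
\end{thm}

\begin{thm}[{\cite[Theorem 1.1]{BCP26}}]\label{thm:bcp}
EPAD satisfiability is $\NEXP$-hard under polynomial-time many-one reductions.
\end{thm}

We also use Kronecker's density theorem in dimension one.

\begin{thm}[{see \cite[Chapter XXIII]{HW}}]\label{thm:kron}
Let $P,Q>0$ with $Q/P$ irrational. Every non-empty open interval contains numbers $lQ-kP$ with $k$ and $l$ arbitrarily large positive integers.
\end{thm}

\section{Contributions}

\subsection{Uniform Qualitative Scales}\label{sec:uniform}

In this section, we define the semantics under study and show that it can be decided in nondeterministic exponential time.

\begin{defn}
A \emph{uniform scale} $g$ is given by a \emph{period} $\pi_g>0$ and an \emph{origin} $o_g\in\R$. Its \emph{ticks} are the elements of $o_g+\pi_g\Z$. Its granules are the intervals $[t,t+\pi_g)$, where $t$ is a tick.
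\end{defn}

Thus $x<_g y$ holds exactly when $(x,y]$ contains a tick of $g$. Moreover, $g\preceq h$ holds exactly when every tick of $h$ is a tick of $g$, that is, when $\pi_g\mid\pi_h$ and $\pi_g\mid o_h-o_g$.

\begin{defn}
An instance of \emph{uniform satisfiability} consists of a finite partial order $(G,\preceq)$ and a network over $\PA^G$ or $\IA^G$. A \emph{uniform solution} assigns a uniform scale to each name and an entity to each variable, so that all refinements $g\preceq h$ and all relations of the network hold. No condition is imposed on incomparable names.
\end{defn}

\begin{example}\label{ex:periods}
The constraints $x<_g y<_g z$ and $x=_h z$ put two ticks of $g$ in one granule of $h$, so they force $\pi_g<\pi_h$. Conversely, they can be met whenever $2\pi_g<\pi_h$: take a tick $x$ of $h$, $y=x+\pi_g$ and $z=x+2\pi_g$. If we add the same constraints on three new points with $g$ and $h$ exchanged, the network is satisfiable for qualitative scales but has no uniform solution.
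\end{example}

The choice of $\R$ as time domain plays no role, as we now check.

\begin{prop}\label{prop:upper}
An instance that has a uniform solution has one whose periods, origins and endpoints are integers. Uniform satisfiability is in $\NEXP$.
\end{prop}

\begin{proof}
Take a uniform solution. Fix the representative $k_{x,g}\in\Z$ of each point or endpoint $x$ at each scale $g$. For $g\preceq h$, also fix the integers $\pi_h/\pi_g$ and $(o_h-o_g)/\pi_g$. The equations prescribing these quotients, together with
\[
\pi_g>0,\qquad o_g+k_{x,g}\pi_g\le x<o_g+(k_{x,g}+1)\pi_g,
\]
form a homogeneous linear system with integer coefficients. It has a real solution, hence a rational one, hence an integer one. Each of its solutions is a uniform solution.

Now introduce an integer unknown $s_{x,g}$ with $\pi_g\mid s_{x,g}-o_g$ and $s_{x,g}\le x<s_{x,g}+\pi_g$. This is the start of the granule of $x$. The relations at scale $g$ are Boolean combinations of comparisons between the $s_{x,g}$, and the refinements are divisibilities. We obtain an EPAD formula of polynomial size, and Theorem~\ref{thm:low} applies.
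\end{proof}

\subsection{Transfer to One Calendar}\label{sec:transfer}

In this section, we show that uniformity changes nothing when the scales are totally ordered.

\begin{prop}\label{prop:transfer}
If $G$ is a chain with $m$ elements, the same networks are satisfiable for uniform, analog and qualitative scales. Algebraic closure therefore decides uniform satisfiability for scenarios, for $\PA^m$ and for $\IAp^m$.
\end{prop}

\begin{proof}
We use the lexicographic construction of~\cite{CS26a} with finitely many digits. Take a solution in any of the three semantics, with scales $g_{m-1}\preceq\dots\preceq g_0$. Let $K\ge2$ bound the number of points or endpoints. Let $r_j(x)\in\{0,\dots,K-1\}$ be the rank of the representative of $x$ among the representatives occurring at $g_j$.

For $i\le j$, the inequality $r_j(x)\le r_j(y)$ implies $r_i(x)\le r_i(y)$. Hence the tuples $(r_0(x),\dots,r_j(x))$ compare lexicographically as the numbers $r_j(x)$ do. The full tuples thus form an analog solution. Read as integers in base $K$, they form a solution for the uniform scales with origin $0$ and periods $K^{m-1-j}$. This is also a solution for qualitative scales. The last statement follows from Theorem~\ref{thm:source}.
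\end{proof}

\subsection{Arithmetic Programs}\label{sec:programs}

In this section, we put Theorem~\ref{thm:bcp} into a form suited to our reduction. The translation is routine.

\begin{defn}
A \emph{program} has variables $z_1,\dots,z_r$ ranging over the positive integers, and constraints of the forms
\[
z_k=1,\qquad z_k\le z_i,\qquad z_k=z_i+z_j,\qquad z_k=z_iz_j\qquad(i,j<k).
\]
The variable $z_k$ is the \emph{head} of the constraint, and the variables on the right are its \emph{operands}. Every variable must be the head of at least one constraint.
\end{defn}

By induction on $k$, if the constraints with heads $z_1,\dots,z_k$ hold, then
\begin{equation}\label{eq:bound}
z_k\le 2^{2^k}.
\end{equation}

\begin{prop}\label{prop:programs}
Satisfiability of programs is $\NEXP$-hard.
\end{prop}

\begin{proof}
Let $\Phi$ be an EPAD formula, with its negations pushed to the atoms. A negated inequality is again an inequality. Using a new integer unknown $v$ for each occurrence, replace $S\mid T$ by $T=vS$, and replace its negation by
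\[
(S=0\wedge 1\le T^2)\ \vee\ \bigl(1\le (T-vS)^2\le S^2-1\bigr).
\]
Replace each inequality $U\le V$ by $V-U+1-w=0$, where $w$ is a new positive unknown. Write each signed unknown as a difference of two positive ones. Finally, turn conjunctions of equations into sums of squares, and disjunctions into products.

This gives a polynomial $F$, computed by a circuit of polynomial size over $1,+,-,\times$, which has a zero in positive integers if and only if $\Phi$ is satisfiable. The unknowns $v$ and $w$ can be bounded by a fixed polynomial in the largest absolute value of a term of $\Phi$. By Theorem~\ref{thm:low}, it is therefore enough to look for a zero with coordinates at most $B=2^{2^\ell}$, where $\ell$ is polynomial in the size of $\Phi$.

The program sets $z_1=1$ and $z_2=z_1+z_1$, and reaches $B$ by $\ell$ squarings. It introduces each unknown $x$ of $F$ by $x\le B$. It represents the value of each gate as a difference of two positive variables, an input $x$ being $(x+1)-1$. Sums, differences and products of such pairs need only $+$ and $\times$. If the output is $y-y'$, a last variable $z$ receives the two constraints $z=yz_1$ and $z=y'z_1$. This program is satisfiable if and only if $\Phi$ is, and Theorem~\ref{thm:bcp} concludes.
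\end{proof}

\subsection{Computing with Two Chains of Periods}\label{sec:ladders}

In this section, we simulate a program by inequalities between the periods of two calendars.

\begin{defn}
A \emph{ladder} with $L$ levels is a finite set of strict homogeneous linear inequalities, with coefficients in $\{-2,\dots,2\}$, over positive real unknowns $u$ and $p_i,P_i,q_i,Q_i$ for $1\le i\le L$. A solution is \emph{weak} if $p_i\mid P_i$ and $q_i\mid Q_i$ for all $i$. It is \emph{strong} if $q_1/u$ is irrational and
\[
u\mid p_1\mid P_1\mid p_2\mid\dots\mid p_L\mid P_L,\qquad
q_1\mid Q_1\mid q_2\mid\dots\mid q_L\mid Q_L .
\]
\end{defn}

Every strong solution is weak. For each level, we write
\[
a_i=q_i-p_i,\qquad b_i=Q_i-P_i,\qquad c_i=P_i/p_i,\qquad d_i=Q_i/q_i .
\]
The linear forms $a_i$ and $b_i$ may be used in inequalities. In a weak solution, $c_i$ and $d_i$ are positive integers, and
\begin{equation}\label{eq:vernier}
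b_i=c_ia_i+(d_i-c_i)q_i=d_ia_i-(c_i-d_i)p_i .
\end{equation}

The idea is that of a vernier. A level stores the integer $c_i$. If $d_i=c_i$, it multiplies the small discrepancy $a_i$ by $c_i$. By Kronecker's theorem, this discrepancy can be made close to any length built on lower levels, whatever divisibilities the two chains impose. If instead $d_i<c_i$, one scale has gained a whole tick on the other, which takes very long. Such levels keep the others far enough apart for approximate equalities to become exact.

Both mechanisms have exact counterparts in earlier work. Forcing two divisibilities to share a quotient is how products are obtained in~\cite{BCP26}, and repeated squaring through divisibility gives the large solutions of~\cite{LOW15}.

\begin{thm}\label{thm:ladder}
From a program, one can compute in polynomial time a ladder such that:
\begin{enumerate}
\item if the ladder has a weak solution, then the program is satisfiable;
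\item if the program is satisfiable, then the ladder has a strong solution.
\end{enumerate}
\end{thm}

\begin{proof}
Let the program have $r$ variables, and let $C=2^{2^r}\ge4$. The number $C$ appears only in the analysis. We write $X\approx Y$ for the two inequalities $-u<X-Y<u$.

\medskip\noindent\emph{Construction.}
Each level is a \emph{spacer} or a \emph{register}. The first $r+2$ levels are spacers. The others come in pairs, a spacer followed by a register. We impose $2u<p_1$, $P_i<p_{i+1}$ for $i<L$, and
\begin{align}
&0<b_i<a_i<u &&\text{for each spacer } i,\label{eq:spacer}\\
&0<a_i<p_{i-1},\quad 0<b_i<p_{i-1} &&\text{for each register } i.\label{eq:register}
\end{align}

Each variable has one \emph{master} register, and one \emph{copy} register for each of its occurrences as an operand. In increasing order of level, the registers are the copies of $z_r$, the master of $z_r$, the copies of $z_{r-1}$, the master of $z_{r-1}$, and so on up to the master of $z_1$. If a variable has master $i$ and a non-empty set $J$ of copies, we impose
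\begin{equation}\label{eq:copy}
a_i\approx\sum_{j\in J}p_j,\qquad b_i\approx\sum_{j\in J}P_j .
\end{equation}

Finally, consider a constraint of the program. Let $i$ be the master of its head. Let $j$, or $j$ and $k$, be the copies reserved for its operands, named so that $i<j<k$. We impose the inequalities of Table~\ref{tab:gates}. The ladder is clearly computable in polynomial time.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Constraint & Input conditions & Output condition\\
\midrule
$z=1$ & & $P_i\approx p_i$\\
$z\le x$ & $a_j\approx p_i$ & $P_i<b_j+u$\\
$z=x+y$ & $a_j\approx p_i$,\quad $a_k\approx p_i$ & $P_i\approx b_j+b_k$\\
$z=xy$ & $a_j\approx p_i$,\quad $a_k\approx b_j$ & $P_i\approx b_k$\\
\bottomrule
\end{tabular}
\caption{Inequalities for the constraints of a program}\label{tab:gates}
\end{table}

\medskip\noindent\emph{Proof of 1.}
Take a weak solution, scaled so that $u=1$. We first establish three facts.

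\begin{itemize}
\item[(a)] \emph{Every spacer $i$ satisfies $P_i>p_i^2$.}

Since $b_i<a_i\le d_ia_i$, equation~\eqref{eq:vernier} gives $c_i-d_i\ge1$. Since $b_i>0$, it then gives $d_ia_i>p_i$. As $a_i<1$, we get $c_i>d_i>p_i$.

\item[(b)] \emph{Every register $i$ satisfies $p_{i-1}>C^4$ and $p_i>C^4p_{i-1}$. The sum of the $P_j$ over the registers $j<i$ is less than $2p_{i-1}$.}

The sequence $(p_i)$ is increasing and $p_1>2$. By (a), the first $r+2$ spacers give $p_{r+3}>2^{2^{r+2}}=C^4$. Hence $p_{i-1}>C^4$, and $p_i>P_{i-1}>p_{i-1}^2>C^4p_{i-1}$. In particular, $P_j$ more than doubles from one register to the next. The sum is therefore less than $2P_{i-2}<2p_{i-1}$.

\item[(c)] \emph{If a register $i$ satisfies $c_i\le C$, then $b_i=c_ia_i$.}

By~\eqref{eq:register} and (b), $|b_i-c_ia_i|<Cp_{i-1}<p_i<q_i$. By~\eqref{eq:vernier}, this difference is an integer multiple of $q_i$, so it is zero.
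\end{itemize}

Give each variable the value $c_i$, where $i$ is its master. We prove by induction on $\ell$ that the constraints with head $z_\ell$ hold and that $c_j=z_\ell$ for every copy $j$ of $z_\ell$. Let $i$ be the master of $z_\ell$.

Consider a constraint with head $z_\ell$. By the induction hypothesis and~\eqref{eq:bound}, the quotients $c_j$ and $c_k$ of its copies are the values of its operands, and are at most $C$. By (c), $b_j=c_ja_j$ and $b_k=c_ka_k$. Thus $a_j\approx p_i$ gives $|b_j-c_jp_i|<C$. In the case of a product, we further get $|a_k-c_jp_i|<C+1$, and so $|b_k-c_jc_kp_i|<C^2+C$. The four output conditions therefore yield, respectively,
\begin{align*}
|c_i-1|\,p_i&<1, & (c_i-c_j)\,p_i&<C+1,\\
|c_i-c_j-c_k|\,p_i&<2C+1, & |c_i-c_jc_k|\,p_i&<C^2+C+1 .
\end{align*}
The quotients are integers and $p_i>C^4$, so the constraint holds in each case.

By~\eqref{eq:bound}, we now have $c_i\le C$, and hence $b_i=c_ia_i$. If the set $J$ of copies of $z_\ell$ is not empty, then~\eqref{eq:copy} gives
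\[
\Bigl|\sum_{j\in J}(c_j-c_i)p_j\Bigr|<C+1 .
\]
Suppose that some $j\in J$ has $c_j\ne c_i$, and take the largest one. Its term has absolute value at least $p_j$. The term of a smaller $j'\in J$ has absolute value at most $\max(P_{j'},Cp_{j'})\le CP_{j'}$. By (b), we obtain
\[
p_j<C+1+2Cp_{j-1}<C^4p_{j-1}<p_j,
\]
a contradiction. This completes the induction.

\medskip\noindent\emph{Proof of 2.}
Take a solution of the program. Its values are at most $C$. Put $u=P_0=1$, $Q_0=\sqrt2$ and $\delta=1/(2C^2)$. We build the levels in increasing order, always taking $p_i$ to be a multiple of $P_{i-1}$ with $p_i>2P_{i-1}$, and $q_i$ to be a multiple of $Q_{i-1}$. All ratios between the two chains are then irrational. By Theorem~\ref{thm:kron}, we can place $a_i$ in any prescribed open interval, with $p_i$ as large as we wish.

For a spacer, we choose $a_i\in(0,1)$. A second use of Theorem~\ref{thm:kron} gives multiples $P_i$ of $p_i$ and $Q_i$ of $q_i$ with $b_i\in(0,a_i)$.

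For a register $i$, equation~\eqref{eq:copy} and Table~\ref{tab:gates} contain at most one condition of the form $a_i\approx\tau_i$. Its target $\tau_i$ is positive and depends only on lower registers. If there is no such condition, put $\tau_i=1$. The target is known before the spacer $i-1$ is built, so we can build this spacer with $p_{i-1}>C(\tau_i+1)$. We then choose $a_i\in(\tau_i,\tau_i+\delta)$, and let $c_i=d_i$ be the value of the variable that the register belongs to.

Every register now satisfies $b_i=c_ia_i$. Hence~\eqref{eq:register} holds, as do all the conditions $a_i\approx\tau_i$. Consider the remaining conditions, namely the second part of~\eqref{eq:copy} and the output conditions. For $z=1$ we have $P_i=p_i$, and for $z\le x$ we have $P_i\le c_jp_i<b_j$. In the other cases, the two sides differ by less than $C\delta$ in~\eqref{eq:copy}, by less than $2C\delta$ for a sum, and by less than $(C^2+C)\delta$ for a product. These three numbers are less than $1$, so the solution is strong.
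\end{proof}

\begin{rem}
Fixing the quotients of a strong solution, as in Proposition~\ref{prop:upper}, gives an integer solution with the same two chains. Hence EPAD remains $\NEXP$-hard for conjunctions of strict homogeneous inequalities and of divisibilities that form two disjoint chains of variables.
\end{rem}

\subsection{Networks over Two Calendars}\label{sec:two}

In this section, we express the inequalities of a ladder using only $<$ and $=$.

\begin{prop}\label{prop:two}
From a ladder, one can compute in polynomial time an elementary point network whose scales form a disjoint union of two chains, such that:
\begin{enumerate}
\item if the network has a uniform solution, then the ladder has a weak solution;
\item if the ladder has a strong solution, then the network has a uniform solution.
\end{enumerate}
\end{prop}

\begin{proof}
The idea is to use a very fine scale of each calendar to single out the ticks of the other. We take one scale for each unknown, and two further scales $e$ and $f$. The same letter denotes a scale and its period. The two calendars are
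\[
A:\ e\preceq u\preceq p_1\preceq P_1\preceq\dots\preceq P_L,
\qquad
B:\ f\preceq q_1\preceq Q_1\preceq\dots\preceq Q_L .
\]
Two copies of the three-point network of Example~\ref{ex:periods} force $f<u$ and $e<q_1$. We use three further gadgets.

\begin{itemize}
\item \emph{Markers.} An $A$-marker $X$ is a pair of points with $X^-<_uX^+$ and $X^-=_fX^+$. Then $0<X^+-X^-<f<u$, so $(X^-,X^+]$ contains exactly one tick of $u$. We denote it by $t(X)$. Symmetrically, a $B$-marker $Y$ satisfies $Y^-<_{q_1}Y^+$ and $Y^-=_eY^+$, and determines a tick $t(Y)$ of $q_1$.

\item \emph{Steps.} Let $g\notin\{e,f\}$ be a scale, and let $X$ and $Z$ be markers of its calendar. A $g$-step from $X$ to $Z$ consists of
\[
X^-<_gX^+,\qquad X^+=_gZ^-,\qquad Z^-<_gZ^+ .
\]
Every tick of $g$ is a tick of $u$ (of $q_1$ if $g$ is in $B$). Hence $t(X)$ is the only tick of $g$ in $(X^-,X^+]$, and $t(Z)$ is the only one in $(Z^-,Z^+]$. They are the two ends of the granule containing $X^+$ and $Z^-$, so $t(Z)=t(X)+g$.

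\item \emph{Comparisons.} Let $X$ be an $A$-marker and $Y$ a $B$-marker. Since $t(X)$ is the first tick of $u$ after $X^-$, the constraint $X^-<_uY^-$ forces $t(X)\le Y^-<t(Y)$. Symmetrically, $Y^-<_{q_1}X^-$ forces $t(Y)<t(X)$.
\end{itemize}

Write each inequality of the ladder as
\begin{equation}\label{eq:split}
\sum_{g\in A\setminus\{e\}}\alpha_g\,g<\sum_{h\in B\setminus\{f\}}\beta_h\,h ,
\end{equation}
with coefficients of either sign. We may assume that they are not all zero. Create new $A$-markers $X_0,\dots,X_s$, where $s=\sum|\alpha_g|$. Join consecutive markers by steps, going through the scales from the coarsest to the finest. Scale $g$ contributes $|\alpha_g|$ steps, directed forwards if $\alpha_g>0$ and backwards otherwise. Then $t(X_s)-t(X_0)$ is the left side of~\eqref{eq:split}. In the same way, create $B$-markers $Y_0,\dots,Y_{s'}$ for the right side. Add the two comparisons
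\[
t(Y_0)<t(X_0),\qquad t(X_s)<t(Y_{s'}).
\]
Together they imply~\eqref{eq:split}. The refinements imply $p_i\mid P_i$ and $q_i\mid Q_i$. The periods of a uniform solution thus form a weak solution, which proves 1.

For 2, take the periods from a strong solution. Put $e=u/n$ and $f=q_1/n$, with the integer $n$ so large that $2f<u$ and $2e<q_1$. The two three-point networks can then be satisfied. Give all scales of $A$ the origin $0$. Give all scales of $B$ a common origin outside the countable set $e\Z+f\Z$. The refinements hold, and the two calendars have no common tick.

Consider an inequality~\eqref{eq:split}, and let $\sigma>0$ be the difference between its two sides. Since $Q_L/P_L$ is irrational, Theorem~\ref{thm:kron} gives a tick $t(X_0)$ of $P_L$ and a tick $t(Y_0)$ of $Q_L$ with
\[
0<t(X_0)-t(Y_0)<\sigma .
\]
Define the other values $t(X_j)$ and $t(Y_j)$ by following the steps. Since the scales are visited from coarse to fine, each $g$-step joins two consecutive ticks of $g$. By the choice of $\sigma$, we have $t(X_s)<t(Y_{s'})$.

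Finally, put $Z^\pm=t(Z)\pm\eta$ for every marker $Z$. For small $\eta>0$, all steps and comparisons are satisfied. So are the marker constraints, because a tick of one calendar is interior to a granule of the finest scale of the other.
\end{proof}

\begin{example}
Consider the ladder made of $L$ spacers, with $2u<p_1$ and $P_i<p_{i+1}$. It has a strong solution, and it yields a network with $4L+3$ scales and $O(L)$ points. By fact (a), every uniform solution of this network has $P_L/u>2^{2^L}$. With one calendar of $m$ scales and $K\ge2$ points, a ratio of $K^{m-1}$ between the extreme periods always suffices, by the proof of Proposition~\ref{prop:transfer}.
\end{example}

\subsection{Networks without Refinement Constraints}\label{sec:free}

In this section, we show that the lower bound does not depend on exact alignment between scales.

\begin{prop}\label{prop:free}
From a ladder, one can compute in polynomial time an elementary point network, with pairwise incomparable scale names, that has a uniform solution if and only if the ladder has a weak solution.
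\end{prop}

\begin{proof}
Take one scale for $u$, one for each pair $(p_i,P_i)$, and one for each pair $(q_i,Q_i)$. For each unknown $\kappa$, with scale $g$, create four points with $x_\kappa^-<_gx_\kappa^+$ and $y_\kappa^-<_gy_\kappa^+$.

\begin{itemize}
\item If $\kappa$ is $u$, $p_i$ or $q_i$, add $x_\kappa^+=_gy_\kappa^-$. In a solution, let $t<t'$ be the two ends of the granule of these two points.
\item If $\kappa$ is $P_i$ or $Q_i$, add $x_\kappa^+<_gy_\kappa^+$. In a solution, let $t<t'$ be the starts of the granules of these two points.
\end{itemize}

Give $\kappa$ the value $t'-t$. This is $\pi_g$ in the first case and a positive multiple of $\pi_g$ in the second, as a weak solution requires. In both cases $t\in(x_\kappa^-,x_\kappa^+]$ and $t'\in(y_\kappa^-,y_\kappa^+]$, so
\begin{equation}\label{eq:bracket}
y_\kappa^--x_\kappa^+<\kappa<y_\kappa^+-x_\kappa^- .
\end{equation}

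A \emph{ruler} for four points $x,y,x',y'$ consists of a new scale $h$, a new point $w$, and the constraints $x=_hy$ and $x'<_hw<_hy'$. It forces $y-x<\pi_h<y'-x'$. Conversely, suppose that $0\le y-x<y'-x'$, and that $|y'-x|$ is large enough in terms of these two lengths. Then some number $|y'-x|/n$, with $n$ a positive integer, lies strictly between them. Taking it as $\pi_h$, with origin $x$ and $w=y'-\pi_h$, satisfies the ruler.

Write each inequality as $\kappa_1+\dots+\kappa_s<\lambda_1+\dots+\lambda_{s'}$, where the terms are unknowns, possibly repeated. We may assume $s,s'\ge1$, since otherwise the inequality is trivially true or false. Create new points $v_0,\dots,v_s$ and $v'_0,\dots,v'_{s'}$, with $v'_0=v_0$ and $v'_{s'}=v_s$ being the same variables. Add rulers forcing
\[
y_{\kappa_j}^+-x_{\kappa_j}^-<v_j-v_{j-1}\quad(1\le j\le s),\qquad
v'_j-v'_{j-1}<y_{\lambda_j}^--x_{\lambda_j}^+\quad(1\le j\le s').
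\]
Summing these and using~\eqref{eq:bracket} gives the inequality. A uniform solution thus yields a weak solution.

Conversely, take a weak solution. Give the initial scales the periods $u,p_i,q_i$ and the origin $0$. Put $x_\kappa^\pm=\pm\eta$ and $y_\kappa^\pm=\kappa\pm\eta$. Choose $\eta>0$ so small that $2\eta$ is less than every unknown and that, for each inequality, $\sum_j(\kappa_j+2\eta)<\sum_j(\lambda_j-2\eta)$. Take $v_s-v_0$ strictly between these two sums. Subdivide this segment by the $v_j$ in proportion to the $\kappa_j+2\eta$, and by the $v'_j$ in proportion to the $\lambda_j-2\eta$. All the required length comparisons hold. After translating the segment far enough to the right, every ruler can be satisfied.
\end{proof}

\subsection{Limits of Tractability and Completeness}\label{sec:main}

In this section, we assemble the reductions and compare the outcome with Theorem~\ref{thm:source}.

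\begin{thm}\label{thm:main}
Uniform satisfiability, with the ordered set of scales given in the input, is $\NEXP$-complete under polynomial-time many-one reductions. It remains so for elementary networks, over points or over intervals, in each of the following cases:
\begin{enumerate}
\item the scales form a disjoint union of two chains;
\item there is no refinement constraint.
\end{enumerate}
\end{thm}

\begin{proof}
Membership is Proposition~\ref{prop:upper}. For points, apply Proposition~\ref{prop:programs} and Theorem~\ref{thm:ladder}, followed by Proposition~\ref{prop:two} in case 1 and by Proposition~\ref{prop:free} in case 2. A satisfiable program gives a strong solution, and hence a uniform solution. A uniform solution gives a weak solution, and hence a solution of the program.

For intervals, replace each point variable by an interval variable, $<$ by \emph{finished by}, and $=$ by \emph{equals}. The left endpoints of a solution solve the point network. Conversely, a solution of the point network extends to intervals by choosing one common right endpoint, more than the largest period beyond all the points.
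\end{proof}

Since every subalgebra contains the relations of elementary networks, and since $\NP\ne\NEXP$, neither case has a tractable subalgebra: no choice of a subalgebra for each set of scales puts the problem in $\NP$. We finally show that completeness is lost as well, whichever polynomial-time procedure replaces algebraic closure.

\begin{cor}\label{cor:scenarios}
In each case of Theorem~\ref{thm:main}, for points and for intervals, there is an $\varepsilon>0$ such that uniform satisfiability of scenarios of size $n$ cannot be decided in nondeterministic time $O(2^{n^\varepsilon})$. In particular, it is not in $\NP$.
\end{cor}

\begin{proof}
By the nondeterministic time hierarchy~\cite{SFM78}, some language in $\NEXP$ cannot be decided in nondeterministic time $O(2^n)$. Theorem~\ref{thm:main} reduces it to uniform satisfiability. A network has a uniform solution if and only if some scenario refining it has one. For inputs of length $n\ge2$, these scenarios have size at most $n^c$, for a constant $c$. Put $\varepsilon=1/(2c)$. With an algorithm as in the statement, guessing a scenario and testing it would decide the language in nondeterministic time $O(2^{\sqrt n})$, a contradiction.
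\end{proof}

\section{Conclusion}

We studied multi-scale temporal reasoning over scales that are unknown but uniform. For one calendar, this semantics agrees with analog and qualitative scales, so the completeness and tractability results of~\cite{CS26a} apply. For two calendars, or for unrelated scales, satisfiability is $\NEXP$-complete, and even the satisfiable scenarios admit no polynomial-time verifiable certificates of polynomial size. The number of calendars in our lower bound is therefore optimal, and the bound matches the upper bound for arbitrary partial orders of scales.

Our reductions use an unbounded number of scales, and they leave open the exact complexity for a fixed number of uniform scales. They also use periods that agree with doubly exponential relative precision. It would be interesting to know how the complexity changes when the granule lengths of a scale may vary within a prescribed tolerance.

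\end{document}
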